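\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}

\begin{document}

\title{An elementary regret analysis for slate bandits\\
with non-separable reward functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Rhuggenaath, Akcay, Zhang and Kaymak showed that their algorithm ETC-SLATE has
sub-linear regret when the reward of a slate is an arbitrary known function of
independent slot rewards. We give a short proof of their two regret bounds that
uses neither Hoeffding's inequality nor any other concentration theorem. Each
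slate is assigned a product of linear factors. There is an exponentially small
number $\rho$ such that this product is at least $\rho$ for the selected slate,
while its expectation is at most $\rho^2$ for every poor slate. Both bounds follow
from these two facts. The problem-independent bound is obtained exactly as stated.
The problem-dependent bound is obtained with the same constants, after a
correction for rounding that we show to be necessary.

\medskip
\noindent\textbf{Keywords:} slate bandits, explore-then-commit, regret bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many repeated decisions have several components. A publisher, for instance, may
set a reserve price in each of several auctions and earn the largest of the
resulting revenues. In the slate bandit model of such decisions, an agent fills
each of $M$ slots with one of $K$ actions, and its reward is a function of the $M$
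slot rewards. When this function is non-separable, the actions with the highest
means need not form the best slate. All $K^M$ slates are then candidates, and
there may be too many of them to try within the horizon $T$.

Rhuggenaath, Akcay, Zhang and Kaymak \cite{RAZK} observed that, if the slots are
independent, playing only $K$ slates yields samples for all of them. Their main
results concern the resulting algorithm, ETC-SLATE. Its regret is logarithmic in
$T$ when the smallest gap is known \cite[Proposition~3]{RAZK}, and of order
$T^{2/3}\sqrt{\log T}$ when it is not \cite[Proposition~4]{RAZK}. The
probabilistic work in their proofs is done by Hoeffding's inequality.

In this paper we show that much less is needed. The algorithm only asks whether
one slate beats another, that is, whether a sum of numbers in $[-1,1]$ is
non-negative. At this particular threshold, the required estimate follows from the
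inequality of arithmetic and geometric means (AM--GM) and the identity
$(1+\kappa)(1-\kappa)=1-\kappa^2$. Our contributions are the following.
\begin{itemize}
\item We derive both regret bounds from one lemma, which is proved from first
principles in two displayed lines. No moment generating function is estimated and
no parameter is optimized.
\item We account for the rounding of the exploration length, which the analysis in
\cite{RAZK} omits. The problem-independent bound holds as printed. The
problem-dependent bound can fail as printed, by less than $K$. We prove it with the
rounding restored, and we prove the printed formula for the algorithm that rounds
down instead of up.
\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} fixes the
model. Section~\ref{sec:analysis} recalls the algorithm and contains the proofs.
Section~\ref{sec:conclusion} concludes.

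\section{Related Literature}\label{sec:lit}

Three lines of work are relevant: (i) bandits with general reward functions;
(ii) analyses of uniform exploration; (iii) elementary proofs of tail bounds.

The model, the algorithm and the regret bounds considered here are due to
\cite{RAZK}. In \cite{Chen}, regret of order $\sqrt{T\log T}$ is obtained when the
reward is monotone in the realized outcomes. In \cite{HKS}, a similar rate is
obtained without monotonicity, under a condition on level sets or for finite
supports. These papers study other algorithms under additional assumptions, and do
not give the bounds for ETC-SLATE.

The usual analysis of uniform exploration combines Hoeffding's inequality
\cite{Hoeffding} with a union bound. It appears in
\cite[Proposition~1 and Corollary~3]{BMS}, in \cite{RAZK}, and in the recent
exposition \cite{Belomestny}. It is the simplest earlier route to the bounds of
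\cite{RAZK} that we know of.

Several proofs of the underlying tail bound are collected in \cite{Mulzer}. Our
argument borrows two known ideas. The first is the textbook analysis of a majority
vote among biased coins \cite[Section~10.2]{Sipser}, which compares every wrong
outcome with a tie. The second is testing by betting (see e.g.\ \cite{WSR,OJ}),
where a product of linear factors represents the wealth of a gambler. In
particular, inequality \eqref{eq:amgm} below is the concavity step used in
\cite{OP} and in the proof of \cite[Proposition~1]{OJ}, which is the closest
earlier argument. There the stake is then optimized, and the result is a relative
entropy. The numerical bound that we get for a single slate is also known, as a
special case of \cite[Theorem~1]{Hoeffding}.

We therefore claim no new tail inequality. What differs from the usual analysis is
that we bet on each slate against the best slate, with the algorithm's own accuracy
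parameter $\kappa$ as the stake. With this choice the constants of \cite{RAZK} come
out directly.

\section{Problem formulation}\label{sec:model}

There are $M\ge2$ slots with $K\ge2$ actions each (for $K=1$ there is no regret).
The set of slates is $\mathcal B=\{1,\dots,K\}^M$, and $\bar K=K^M$. In each of $T$
rounds the agent plays a slate $b$, observes slot rewards
$Y_1(b_1),\dots,Y_M(b_M)$, and earns $Y(b)=f(Y_1(b_1),\dots,Y_M(b_M))$.

\begin{assumption}\label{ass:indep}
The law of $Y_i(l)$ depends only on the slot $i$ and the action $l$. Draws are
mutually independent across slots and rounds.\footnote{Assumption~3 of \cite{RAZK}
is worded for pairs of slots, but the construction of samples in that paper uses
mutual independence. Under pairwise independence alone, the slot laws do not
determine the mean of $Y(b)$, as the parity of three fair bits shows.}
\end{assumption}

\begin{assumption}\label{ass:f}
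The agent knows $f$, which is measurable and takes values in $[0,1]$.
\end{assumption}

Write $\mu(b)=\E\{Y(b)\}$ and fix a maximizer $b^*$ of $\mu$. The gap of $b$ is
$\Delta(b)=\mu(b^*)-\mu(b)\in[0,1]$, and $\Delta_{\min}=\min_{b\ne b^*}\Delta(b)$.
As in \cite{RAZK} we assume $\Delta_{\min}>0$, although only the problem-dependent
bounds need this. If $a_t$ is the slate played in round $t$, the regret is
$\mathcal R_T=\E\{\sum_{t=1}^T\Delta(a_t)\}$. Logarithms are natural.

\section{Algorithms and Analysis}\label{sec:analysis}

\subsection{The ETC-SLATE algorithm}

The algorithm of \cite{RAZK} takes parameters $\kappa>0$ and $\gamma\in(0,1]$ and
sets
\begin{equation}\label{eq:N}
\hat N=\lceil 2L/\kappa^2\rceil,
\qquad\text{where } L=\log(\bar K/\gamma)\ge\log 4>1 .
\end{equation}
It then proceeds in three steps.
\begin{enumerate}
\item \textbf{Explore.} For $l=1,\dots,K$, play the slate $(l,\dots,l)$ for
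$\hat N$ rounds. Let $z_{l,i,n}$ be the reward of slot $i$ in the $n$-th of these
rounds.
\item \textbf{Select.} For every slate $b$, put
$\hat Y^n(b)=f(z_{b_1,1,n},\dots,z_{b_M,M,n})$. Let $\hat b$ be any maximizer of
$\sum_{n=1}^{\hat N}\hat Y^n(b)$.
\item \textbf{Commit.} Play $\hat b$ in all remaining rounds.
\end{enumerate}
If $K\hat N>T$, play ends during exploration. For the analysis we then define
$\hat b$ by letting the exploration run on past the horizon.

We work with the differences $D_n(b)=\hat Y^n(b)-\hat Y^n(b^*)\in[-1,1]$. By
Assumption~\ref{ass:indep}, $\hat Y^n(b)$ has the law of $Y(b)$, and different
values of $n$ involve disjoint sets of draws. Hence, for each fixed $b$,
\begin{equation}\label{eq:D}
D_1(b),\dots,D_{\hat N}(b)\ \text{ are independent with mean } -\Delta(b).
\end{equation}
No independence between different slates is needed.

\subsection{Problem-dependent regret bounds}

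The idea is easiest to see when the differences equal $\pm1$. A gambler repeatedly
stakes a fraction $\kappa$ of her wealth on $b$ beating $b^*$. A win and a loss
together multiply her wealth by $1-\kappa^2$. So if $b$ is selected, she loses at
most this factor per \emph{two} bets. If $b$ has gap $\kappa$, her expected wealth
loses the same factor at \emph{every} bet. Such a slate can therefore rarely be
selected.

\begin{lemma}\label{lem:main}
For every $\kappa\in(0,1]$ and every number of samples $\hat N\ge1$,
\[
\Prob\{\Delta(\hat b)\ge\kappa\}\le\bar K\rho,
\qquad\text{where }\rho=(1-\kappa^2)^{\hat N/2}.
\]
For $\hat N$ as in \eqref{eq:N}, this probability is at most $\gamma$.
\end{lemma}

\begin{proof}
A slate with gap $1$ has $D_n(b)=-1$ almost surely and is not selected, so we may
assume $\kappa<1$. Define $W(b)=\prod_{n=1}^{\hat N}(1+\kappa D_n(b))>0$. For
$x\in[-1,1]$, the weighted AM--GM inequality gives
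\begin{equation}\label{eq:amgm}
1+\kappa x=\frac{1+x}{2}(1+\kappa)+\frac{1-x}{2}(1-\kappa)
\ \ge\ \sqrt{1-\kappa^2}\,\Big(\frac{1+\kappa}{1-\kappa}\Big)^{x/2}.
\end{equation}
By the choice of $\hat b$ we have $\sum_nD_n(\hat b)\ge0$. Multiplying
\eqref{eq:amgm} over $x=D_1(\hat b),\dots,D_{\hat N}(\hat b)$ thus gives
$W(\hat b)\ge\rho$. Therefore
\begin{equation}\label{eq:chain}
\rho\,\Prob\{\Delta(\hat b)\ge\kappa\}
\stackrel{(a)}{\le}\sum_{b:\,\Delta(b)\ge\kappa}\E\{W(b)\}
\stackrel{(b)}{=}\sum_{b:\,\Delta(b)\ge\kappa}(1-\kappa\Delta(b))^{\hat N}
\le\bar K\rho^2 .
\end{equation}
Step (a) holds because, when $\Delta(\hat b)\ge\kappa$, one of the positive
variables $W(b)$ in the sum is $W(\hat b)$. Step (b) is \eqref{eq:D}. Dividing by
$\rho$ proves the first claim. For $\hat N$ as in \eqref{eq:N}, we have
$\rho\le e^{-\kappa^2\hat N/2}\le e^{-L}=\gamma/\bar K$.
\end{proof}

\begin{proposition}[cf.\ {\cite[Proposition~3]{RAZK}}]\label{prop:dep}
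Let $m>0$. With $\kappa=\Delta_{\min}$ and $\gamma=T^{-m}$, ETC-SLATE satisfies
\[
\mathcal R_T\le
K\Big\lceil\frac{2}{\Delta_{\min}^2}(\log\bar K+m\log T)\Big\rceil+T^{1-m}.
\]
\end{proposition}

\begin{proof}
An exploration round costs at most $1$. No gap lies strictly between $0$ and
$\kappa$, so a commit round costs at most $\Ind\{\Delta(\hat b)\ge\kappa\}$.
Lemma~\ref{lem:main} gives $\mathcal R_T\le K\hat N+T\gamma$.
\end{proof}

\begin{corollary}[cf.\ {\cite[Corollary~1]{RAZK}}]\label{cor:dep}
If moreover $\bar K\le T$ and $m=1$, then
$\mathcal R_T\le K\lceil4\Delta_{\min}^{-2}\log T\rceil+1$.
\end{corollary}

The proof in \cite{RAZK} also arrives at $K\hat N+T\gamma$. It treats
$2L/\kappa^2$ as an integer, and so both bounds are printed there without the
ceiling. Section~\ref{sec:round} deals with this difference.

\subsection{Problem-independent regret bounds}

The same lemma applies when $\kappa$ is chosen without knowledge of the gaps.

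\begin{proposition}\label{prop:indep}
For every $\kappa>0$ and $\gamma\in(0,1]$, ETC-SLATE satisfies
\begin{equation}\label{eq:indep}
\mathcal R_T\le\frac{2KL}{\kappa^2}+T\gamma+T\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Since $\mathcal R_T\le T$, we may assume $\kappa<1$. The cost of a round exceeds
$\kappa$ by at most $1-\kappa$ during exploration, and by at most
$\Ind\{\Delta(\hat b)\ge\kappa\}$ afterwards. Lemma~\ref{lem:main} gives
$\mathcal R_T-T\kappa\le K(1-\kappa)\hat N+T\gamma$. Finally
$\kappa\hat N\ge2L/\kappa>1$, so $(1-\kappa)\hat N\le\hat N-1\le2L/\kappa^2$.
\end{proof}

\begin{corollary}[{\cite[Proposition~4 and Corollary~2]{RAZK}}]\label{cor:indep}
Let $T\ge2$ and $m>0$. With $\kappa=T^{-1/3}\sqrt{K\log T}$ and $\gamma=T^{-m}$,
\[
\mathcal R_T\le\frac{2T^{2/3}}{\log T}(\log\bar K+m\log T)
+T^{1-m}+T^{2/3}\sqrt{K\log T}.
\]
If $\bar K\le T$, then with $\kappa=T^{-1/3}\sqrt{2K\log T}$ and $\gamma=1/T$,
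\[
\mathcal R_T\le T^{2/3}\big(2+\sqrt{2K\log T}\big)+1 .
\]
\end{corollary}

\begin{proof}
Substitute in \eqref{eq:indep}, with $L=\log\bar K+m\log T$ in the first case and
$L\le2\log T$ in the second.
\end{proof}

This completes the proof of both bounds, and we can say what has been saved.
Written out in full, the usual proof applies Markov's inequality to an exponential
with a free parameter and bounds the moment generating function by convexity. It
then estimates the logarithm of that bound to second order (Hoeffding's lemma),
optimizes the parameter, and takes a union bound. In our proof, \eqref{eq:amgm} is
the counterpart of the convexity step, and step (a) of \eqref{eq:chain} does the
work of Markov's inequality and the union bound. The two analytic steps, the
second-order estimate and the optimization, have no counterpart, because the mean
of $W(b)$ is known exactly. Nor is there a relative entropy to be bounded by
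Pinsker's inequality. The gain thus lies in the complete argument. For a reader who
takes Hoeffding's inequality as given, the usual proof is short too, and
Lemma~\ref{lem:main} is proved from scratch in about the space needed to state and
apply that inequality.

\subsection{Rounding of the exploration length}\label{sec:round}

Nothing above depends on this subsection. We first show that the ceilings in
Proposition~\ref{prop:dep} and Corollary~\ref{cor:dep} cannot simply be deleted.

\begin{example}
Take $K=2$, $M=7$, $T=\bar K=128$ and $m=1$. Let $Y_i(l)=l-1$ deterministically,
and let $f$ be the indicator of the point $(1,0,\dots,0)$. Every slate other than
$(2,1,\dots,1)$ has gap $1$, including the two that are explored. With
$\kappa=\Delta_{\min}=1$ we get $\hat N=\lceil28\log2\rceil=20$, so
$\mathcal R_T=40$. Without the ceilings, both bounds equal $56\log2+1<39.9$.
\end{example}

The printed formulas do hold if the algorithm rounds the other way.

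\begin{proposition}\label{prop:floor}
If ETC-SLATE uses $\hat N=\lfloor2L/\kappa^2\rfloor$, then
Proposition~\ref{prop:dep} and Corollary~\ref{cor:dep} hold without the ceilings.
\end{proposition}

\begin{proof}
Let $u=\kappa^2\in(0,1]$. Now $2\le\hat N\le2L/u$, so by Lemma~\ref{lem:main} and
the proof of Proposition~\ref{prop:dep} it suffices to show $\rho\le e^{-L}$. This
is clear for $u=1$. For $u<1$, using $L>1$ and $j\le2^{j-1}$,
\[
\hat N\ge\frac{2L}{u}-L=L\,\frac{2-u}{u},
\qquad
-\log(1-u)=\sum_{j\ge1}\frac{u^j}{j}\ge\sum_{j\ge1}\frac{u^j}{2^{j-1}}
=\frac{2u}{2-u}.
\]
Multiplying the two inequalities gives $-2\log\rho\ge2L$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both regret bounds for ETC-SLATE follow from two facts about one product: it is at
least $\rho$ at the selected slate, and its mean is at most $\rho^2$ at every slate
with gap at least $\kappa$. The argument keeps the constants of \cite{RAZK} and
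needs no concentration theorem. Independence of the slots enters only to ensure
that the recombined samples have the correct means. The analysis therefore also
covers dependent slots whenever these means remain correct.

\end{document}
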